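# Which hierarchical processes are of Gibbs type?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchies of normalized completely random measures have been proposed as tractable priors whose predictions, unlike those of Gibbs-type priors, use all the cluster frequencies in a sample. Their partition probability function is known, but it is a large mixture, and its form does not reveal when it collapses to a Gibbs product. We settle this question for two-level hierarchies, with no regularity assumption on the Lévy intensities. A hierarchy of normalized random measures is of Gibbs type if and only if both intensities are stable. If Pitman–Yor processes are also allowed at either level, the only Gibbs-type hierarchies are those in Pitman's coagulation identity, which therefore has a converse in this class. Every other hierarchy has a probability of discovering a new species that depends on the frequencies, and it is not even a mixture of Gibbs-type priors with a random index.

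**Keywords:** Bayesian nonparametrics; coagulation; completely random measure; Gibbs-type prior; hierarchical process; partition probability function; regular variation

## 1 Introduction

A discrete nonparametric prior can be judged by how much of the sample it uses for prediction. The Dirichlet process predicts the appearance of a new value from the sample size alone, and Gibbs-type priors also use the number of distinct values. Priors that use more are harder to compute with, so one would like to know when a construction really does use more.

To fix ideas, let $\mathbb X$ be a Polish space and consider the exchangeable model

$$X_i\mid\tilde p\overset{\rm iid}{\sim}\tilde p,\qquad \tilde p=\sum_{j\ge1}R_j\,\delta_{Z_j},\tag{1}$$

where the $Z_j$ are iid from a non-atomic distribution $P_0$ and are independent of the weights. The exchangeable partition probability function (EPPF) $\Pi(n_1,\dots,n_k)$ is the probability that the ties among $X_1,\dots,X_n$ form a given partition with block sizes $n_1,\dots,n_k$. The prior is of *Gibbs type* with index $\alpha<1$ if

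$$\Pi(n_1,\dots,n_k)=V_{n,k}\prod_{j=1}^k(1-\alpha)_{n_j-1}\tag{2}$$

for all arguments, where $(x)_r=\Gamma(x+r)/\Gamma(x)$. See Gnedin & Pitman (2005) and De Blasi *et al.* (2015).

As a way out of this class, Camerlenghi, Lijoi & Prünster (2018) studied the hierarchies

$$\tilde p\mid\tilde p_0\sim Q(\cdot\mid\tilde p_0),\qquad \tilde p_0\sim Q'(\cdot\mid P_0),\tag{3}$$

in which each level is a normalized random measure with independent increments (NRMI) or a Pitman–Yor process. Their Theorems 1 and 2 give the EPPF. Their Remark 2 states that it is in general not of the form (2), and lists the exceptions known to them, all instances of an identity of Pitman (1999). We sharpen those theorems by determining exactly when this EPPF has the form (2). There are no exceptions outside Pitman's identity.

The closest earlier result is the one-level characterization of Lijoi, Prünster & Walker (2008): the only Gibbs-type NRMIs are the normalized generalized gamma processes. It does not apply to (3), because normalizing the root destroys the independence of the increments.

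Later work on hierarchies has treated several samples (Camerlenghi *et al.*, 2019), general species sampling levels (Bassetti *et al.*, 2020), cluster asymptotics (Favaro *et al.*, 2025) and unnormalized roots (Catalano & Del Sole, 2025). On the probabilistic side, Ho *et al.* (2006) study general coagulations of Pitman–Yor processes. James (2010, 2025) and Ho *et al.* (2022) extend Pitman's identity by allowing the two levels to be dependent. Albuquerque *et al.* (2026) study the Gibbs property for allelic partitions of $\Lambda$-coalescents. To our knowledge, no converse for the independent levels in (3) has been proved.

Section 2 collects notation and known results. Section 3 states the characterization. Section 4 reduces it to two propositions, one for $\alpha>0$ and one for $\alpha=0$. All proofs are in the Appendix.

## 2 Completely random measures and Gibbs-type priors

### 2.1 Normalization and tilting

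Let $\rho$ be a Lévy density on $(0,\infty)$ with $\int\min(1,s)\rho(s)\,ds<\infty$ and $\int\rho(s)\,ds=\infty$. Any total mass parameter is absorbed into $\rho$. Put

$$\psi(u)=\int_0^\infty(1-e^{-us})\rho(s)\,ds,\qquad \tau_r(u)=\int_0^\infty s^re^{-us}\rho(s)\,ds .$$

We call $\rho$ *stable* with index $\sigma\in(0,1)$ if $\rho(s)\propto s^{-1-\sigma}$, that is, if $\psi(u)\propto u^\sigma$.

Under a probability $\mathbb P^*$, let $\tilde\mu$ be a completely random measure with intensity $\rho(s)\,ds\,P(dx)$, where the probability measure $P$ may have atoms. Let $T=\tilde\mu(\mathbb X)$. A random probability measure has *parameters* $(\rho,\theta)$ if it is distributed as $\tilde\mu/T$ under

$$d\mathbb P\propto T^{-\theta}\,d\mathbb P^*.\tag{4}$$

We consider two cases. If $\theta=0$ and $\rho$ is arbitrary, we obtain $\mathrm{NRMI}(\rho;P)$ (Regazzini *et al.*, 2003), which includes the Dirichlet process $\mathscr D(cP)$. If $\psi(u)=u^\sigma$ and $\theta>-\sigma$, we obtain the Pitman–Yor process $\mathrm{PY}(\sigma,\theta;P)$ (Pitman & Yor, 1997).

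The law of $T$ has support $[0,\infty)$ (Sato, 1999, Theorem 24.10). The function $\psi$ is real analytic and concave, and it increases from $0$ to $\infty$. It satisfies

$$\psi(u)=o(u)\ \text{ as }u\to\infty,\qquad u^r\tau_r(u)\le r!\,\psi(u).\tag{5}$$

If $\psi$ is regularly varying at infinity with index $\sigma\in(0,1)$, repeated use of the monotone density theorem (Bingham *et al.*, 1987, Theorem 1.7.2) gives

$$u^r\tau_r(u)\sim\sigma(1-\sigma)_{r-1}\,\psi(u),\qquad u\to\infty.\tag{6}$$

### 2.2 Random partitions

With $\pi(du)=u^{\theta-1}e^{-\psi(u)}du$, the EPPF associated with $(\rho,\theta)$ and a non-atomic base measure is

$$\Phi(n_1,\dots,n_k)=\frac{1}{\Gamma(n+\theta)\,\mathbb E^*T^{-\theta}}\int_0^\infty\prod_{j=1}^ku^{n_j}\tau_{n_j}(u)\,\pi(du).\tag{7}$$

See Pitman (2003). We use three further published results.

**(R1)** (Gnedin & Pitman, 2005, Theorem 12; Pitman, 2003.) Suppose (2) holds and that, almost surely, infinitely many $R_j$ are positive and $\sum_jR_j=1$. Then $\alpha\in[0,1)$.

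* If $\alpha=0$, there is a random $M\in(0,\infty)$ given which $\tilde p\sim\mathscr D(MP_0)$.
* If $\alpha>0$, there is a random $W\in(0,\infty)$ with the following property. Given $W=w$, the $wR_j$ are distributed as the jumps on $[0,1]$ of a subordinator with Laplace exponent $\lambda^\alpha$, conditioned to equal $w$ at time 1. The conditional EPPF is again of the form (2), with the same $\alpha$.

**(R2)** (Pitman, 1999, Theorem 12.) Let $\sigma,\sigma_0\in(0,1)$. If $\theta_0>-\sigma_0$, $\tilde p_0\sim\mathrm{PY}(\sigma_0,\theta_0;P_0)$ and $\tilde p\mid\tilde p_0\sim\mathrm{PY}(\sigma,\sigma\theta_0;\tilde p_0)$, then $\tilde p\sim\mathrm{PY}(\sigma\sigma_0,\sigma\theta_0;P_0)$. If $c_0>0$, $\tilde p_0\sim\mathscr D(c_0P_0)$ and $\tilde p\mid\tilde p_0\sim\mathrm{PY}(\sigma,\sigma c_0;\tilde p_0)$, then $\tilde p\sim\mathscr D(\sigma c_0P_0)$.

**(R3)** (De Blasi *et al.*, 2015, Proposition 1.) In (1), the probability $\mathbb P[X_{n+1}\text{ is new}\mid X_1,\dots,X_n]$ depends, for every $n$, only on $n$ and the number $K_n$ of distinct values if and only if $\tilde p$ is of Gibbs type.

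## 3 Hierarchical processes of Gibbs type

In (3), let the lower level $Q$ have parameters $(\rho,\theta)$ and the root $Q'$ have parameters $(\rho_0,\theta_0)$. Quantities attached to the root carry the subscript $0$.

Let $A_{r,\ell}(u)$ be the sum, over the partitions of $\{1,\dots,r\}$ into $\ell$ blocks, of the product of $u^s\tau_s(u)$ over the block sizes $s$. Equivalently,

$$\sum_{r\ge\ell}A_{r,\ell}(u)\frac{z^r}{r!}=\frac{\{\psi(u)-\psi((1-z)u)\}^\ell}{\ell!},\qquad 0\le z\le1.\tag{8}$$

Let $B_\ell(v)=v^\ell\tau_{\ell,0}(v)$. The sample partition arises by seating the observations at tables according to $\Phi$, and then grouping the tables independently according to $\Phi_0$. By (7), the EPPF of Camerlenghi *et al.* (2018, Theorems 1–2 and Remark 3) is therefore

$$\Pi(n_1,\dots,n_k)=\frac{c_*}{\Gamma(n+\theta)}\sum_{\boldsymbol\ell}\frac1{\Gamma(|\boldsymbol\ell|+\theta_0)}\int\prod_{j=1}^kA_{n_j,\ell_j}\,d\pi\int\prod_{j=1}^kB_{\ell_j}\,d\pi_0 .\tag{9}$$

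Here $1\le\ell_j\le n_j$, $|\boldsymbol\ell|=\sum_j\ell_j$ and $1/c_*=\mathbb E^*T^{-\theta}\,\mathbb E^*T_0^{-\theta_0}$.

### 3.1 Hierarchies of NRMIs

**Theorem 1.** *Let $\tilde p\mid\tilde p_0\sim\mathrm{NRMI}(\rho;\tilde p_0)$ and $\tilde p_0\sim\mathrm{NRMI}(\rho_0;P_0)$. The EPPF* (9) *has the form* (2) *if and only if both $\rho$ and $\rho_0$ are stable. In that case $\alpha$ is the product of their indices.*

The theorem assumes nothing about the moments or smoothness of the intensities, or about their behaviour near the origin. It also shows that no hierarchy of two NRMIs is a Dirichlet process, or a Dirichlet process with random total mass.

**Example 1.** The hierarchical Dirichlet process of Teh *et al.* (2006) is not of Gibbs type for any choice of its two concentration parameters. This remains true if either level is replaced by any other NRMI.

**Example 2.** Take the generalized gamma exponents $\psi(u)=(1+u)^\sigma-1$ and $\psi_0(v)=c_0\{(1+v)^{\sigma_0}-1\}$. Each level is of Gibbs type. Moreover $\psi_0(\psi(u))=c_0\{(1+u)^{\sigma\sigma_0}-1\}$, so the hierarchy with an *unnormalized* root, as in Catalano & Del Sole (2025), is of Gibbs type too. By Theorem 1, the hierarchy (3) with the same intensities never is.

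### 3.2 Hierarchies with Pitman–Yor levels

**Theorem 2.** *Let each level in* (3) *be an NRMI or a Pitman–Yor process. The following are equivalent.*

(i) *$\tilde p$ is of Gibbs type.*

(ii) *For every $n$, the predictive probability of a new value depends only on $n$ and $K_n$.*

(iii) *The law of $\tilde p$ is a mixture of Gibbs-type priors with base measure $P_0$ and possibly different indices.*

(iv) *For some $\sigma\in(0,1)$, one of the following holds:*

* *$\tilde p_0\sim\mathrm{PY}(\sigma_0,\theta_0;P_0)$ and $\tilde p\mid\tilde p_0\sim\mathrm{PY}(\sigma,\sigma\theta_0;\tilde p_0)$, with $\sigma_0\in(0,1)$ and $\theta_0>-\sigma_0$;*
* *$\tilde p_0\sim\mathscr D(c_0P_0)$ and $\tilde p\mid\tilde p_0\sim\mathrm{PY}(\sigma,\sigma c_0;\tilde p_0)$, with $c_0>0$.*

Condition (iii) matters in practice, because a prior on $\alpha$ is the simplest way to make Gibbs-type predictions depend on the frequencies. Outside (iv), this device cannot reproduce a hierarchical prior. The failure of the product form also persists at all large sample sizes.

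**Corollary 1.** *If* (iv) *fails, there is $n_0$ such that, for each $n\ge n_0$, the partition of $X_1,\dots,X_n$ does not have the form* (2) *for any $\alpha<1$.*

**Remark 1.** In the multi-sample models of Camerlenghi *et al.* (2019), each group has a marginal prior of the form (3). Theorem 2 therefore also determines when those marginal priors are of Gibbs type.

## 4 Identification of the two levels

Under $\mathbb P^*$, let $(S_j)$ be the points of a Poisson process with intensity $\rho_0$, and let $T_0=\sum_jS_j$. Given these, let $J_j$ be independent with

$$\mathbb E^*[e^{-\lambda J_j}\mid (S_i)]=e^{-\psi(\lambda)S_j/T_0},$$

and put $T=\sum_jJ_j$. Under $d\mathbb P=c_*T^{-\theta}T_0^{-\theta_0}d\mathbb P^*$, the weights of $\tilde p$ are $R_j=J_j/T$. They are all positive, so (R1) applies whenever (2) holds.

We first compare the two descriptions of $\tilde p$ through

$$N(\lambda)=\sum_j(1-e^{-\lambda R_j}).$$

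This function is a standard tool in occupancy problems (Karlin, 1967). Recovering $W$ from the small weights is the idea behind Pitman's (2003) $\alpha$-diversity.

**Lemma 1.** *Almost surely, as $\lambda\to\infty$,*

$$N(\lambda T)=\psi_0(\psi(\lambda)/T_0)+O\big(\psi_0(\psi(\lambda)/T_0)^{3/4}\big).\tag{10}$$

*For the Gibbs-type priors in* (R1), *almost surely,*

$$N(\lambda)\sim M\log\lambda\quad(\alpha=0),\qquad N(\lambda)=(\lambda/W)^\alpha+O(\lambda^{3\alpha/4})\quad(\alpha>0).\tag{11}$$

In particular $M$ and $W$ are functions of the weights, so they are defined on the same space as $T$ and $T_0$. The lemma constrains only the small jumps. To identify the intensities everywhere, we apply (2) to rare configurations.

### 4.1 Positive index

**Proposition 1.** *If* (9) *has the form* (2) *with $\alpha\in(0,1)$, then $\rho$ and $\rho_0$ are stable, their indices satisfy $\sigma\sigma_0=\alpha$, and $\theta=\sigma\theta_0$.*

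Configurations with many large atoms force $T_0$ to be large, and their exponential rates identify $\rho_0$. Configurations with many singletons and pairs then give a family of differential equations, which identifies $\rho$.

### 4.2 Index zero

**Proposition 2.** *If* (9) *has the form* (2) *with $\alpha=0$, then $\theta>0$, so that the lower level is $\mathrm{PY}(\sigma,\theta;\tilde p_0)$, and $\tilde p_0\sim\mathscr D((\theta/\sigma)P_0)$.*

The obstacle here is the factor $1/\Gamma(|\boldsymbol\ell|+\theta_0)$ in (9), which couples the blocks. Summing over the number of singletons removes this coupling asymptotically. What remains is a positive mixture of products, and its moment inequalities are compatible with a Dirichlet process for only one value of $\theta$.

## 5 Concluding remarks

Among two-level hierarchies of NRMIs and Pitman–Yor processes, the Gibbs property holds exactly in the cases of Pitman's identity. We have not treated deeper hierarchies, or Poisson–Kingman levels with an arbitrary law for the total mass. The proof also gives no bound on $n_0$ in Corollary 1. It would be interesting to know whether one value of $n_0$ works for all intensities.

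## A Appendix

Throughout, $C$ denotes a finite constant that may change from line to line, and $\sum^{\ne}$ is a sum over distinct indices $j_1,\dots,j_k$. In an EPPF, $r^m$ stands for $m$ arguments equal to $r$. We put

$$a(u)=u\psi'(u),\qquad b(v)=v\psi_0'(v),\qquad q(u)=u\tau_2(u)/\tau_1(u).$$

Then $a\le\psi$, $b\le\psi_0$ and $a'=(1-q)\psi'$. The functions $\psi-a$ and $\psi_0-b$ are nondecreasing.

### A.1 Proof of Lemma 1

Let $F$ be a nondecreasing random function whose mean $m$ is continuous and increases to $\infty$, and suppose that $\operatorname{Var}F\le m$. Choose $\lambda_i$ with $m(\lambda_i)=i^4$. Chebyshev's inequality gives $\mathbb P[|F(\lambda_i)-i^4|>i^3]\le i^{-2}$. By the Borel–Cantelli lemma and monotonicity, $F=m+O(m^{3/4})$ almost surely.

Under $\mathbb P^*$, apply this to $N_0(v)=\sum_j(1-e^{-vS_j})$, whose mean is $\psi_0(v)$. Apply it again, conditionally on $(S_j)$, to $N(\lambda T)=\sum_j(1-e^{-\lambda J_j})$, whose conditional mean is $N_0(\psi(\lambda)/T_0)$. Since $\mathbb P$ and $\mathbb P^*$ are equivalent, (10) follows.

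The same estimate for the jumps of a gamma process gives the first part of (11). On each of $[0,1/2]$ and $[1/2,1]$, the law of the jumps of a conditioned stable subordinator is absolutely continuous with respect to the unconditioned law. Applying the estimate on the two halves gives the second part. □

### A.2 Proof of Proposition 1

**Step 1: both exponents are asymptotically powers.** Let $D$ be the set of $t>0$ for which there is $\chi(t)\in(0,\infty)$ with

$$\psi_0(\psi(\lambda)/t)=(\chi(t)\lambda)^\alpha\{1+O(\lambda^{-\alpha/4})\}.\tag{12}$$

By Lemma 1, $T_0\in D$ and $\chi(T_0)=T/W$ almost surely. Hence $D$ is dense in $(0,\infty)$.

Take $t<t'$ in $D$ and define $\lambda'$ by $\psi(\lambda')=(t'/t)\psi(\lambda)$. By (12), $\lambda'=K\lambda\{1+O(\lambda^{-\alpha/4})\}$ with $K=\chi(t)/\chi(t')$. Since $a\le\psi$, the function $\log\psi$ is 1-Lipschitz in $\log\lambda$. Thus $K\ge t'/t$ and

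$$\log\psi(K\lambda)-\log\psi(\lambda)=\log(t'/t)+O(\lambda^{-\alpha/4}).$$

Set $\sigma=\log(t'/t)/\log K\in(0,1]$ and $g(\lambda)=\log\{\psi(\lambda)/\lambda^\sigma\}$. Summing a geometric series gives $\sup_{i\ge0}|g(K^i\lambda)-g(\lambda)|=O(\lambda^{-\alpha/4})$. So $g$ is bounded on $[1,\infty)$, which shows that $\sigma$ does not depend on $(t,t')$. As $g$ is also 1-Lipschitz in $\log\lambda$,

$$\limsup_{\lambda\to\infty} g-\liminf_{\lambda\to\infty} g\le 2\log K=2\sigma^{-1}\log(t'/t).$$

Letting $t'/t\downarrow1$ shows that $g$ converges.

It follows that $\psi(u)/u^\sigma$ has a finite positive limit. By (12), so does $\psi_0(v)/v^{\sigma_0}$, where $\sigma_0=\alpha/\sigma$. By (5), both $\sigma$ and $\sigma_0$ are less than 1. Rescaling the jumps at either level does not change (3), so we may assume

$$\psi(u)\sim u^\sigma,\qquad\psi_0(v)\sim v^{\sigma_0}.$$

Then $\chi(t)=t^{-1/\sigma}$, and so $W=T\,T_0^{1/\sigma}$. With $\gamma=\theta/\sigma-\theta_0$, this gives $d\mathbb P=c_*W^{-\theta}T_0^\gamma\,d\mathbb P^*$.

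**Step 2: the root is stable.** Fix $\kappa>0$. For $r_1,\dots,r_k\in\{1,2,3\}$ with sum $n$, put

$$H(\boldsymbol r)=c_*^{-1}\,\mathbb E\Big[W^\theta(\kappa W)^ne^{-\kappa W}\sum\nolimits^{\ne}\prod_{i=1}^kR_{j_i}^{r_i}\Big]<\infty .$$

By (R1), $H(\boldsymbol r)$ equals $\prod_i(1-\alpha)_{r_i-1}$ times a function of $(n,k)$.

Write $u(t)=\kappa t^{1/\sigma}$, so that $\kappa WR_j=u(T_0)J_j$. Conditioning on $(S_j)$ and differentiating the Laplace transforms of the $J_j$, we obtain $H(\boldsymbol r)=\mathbb E^*Y$, where

$$Y=T_0^\gamma e^{-\psi(u(T_0))}\sum\nolimits^{\ne}\prod_{i=1}^k\sum_{\ell\le r_i}A_{r_i,\ell}(u(T_0))\Big(\frac{S_{j_i}}{T_0}\Big)^\ell.\tag{13}$$

By (6), $A_{r,\ell}(u)\sim\mathscr C_{r,\ell}\,u^{\sigma\ell}$, where the constants $\mathscr C_{r,\ell}>0$ are those giving equality when $\psi(u)=u^\sigma$. Let $x_r(z)=\sum_{\ell\le r}\mathscr C_{r,\ell}\,\kappa^{\sigma\ell}\tau_{\ell,0}(z)$. We claim that

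$$H(\boldsymbol r)=e^{o(k)}\prod_{i=1}^kx_{r_i}(\kappa^\sigma),\qquad k\to\infty.\tag{14}$$

Fix $\varepsilon\in(0,1)$. There is $t_1$, independent of $k$, such that $Y_-\le Y\le Y_+$ on $\{T_0\ge t_1\}$, where

$$Y_\pm=(1\pm\varepsilon)^ke^{-z_\pm T_0}\sum\nolimits^{\ne}\prod_{i=1}^k\sum_{\ell\le r_i}\mathscr C_{r_i,\ell}\,\kappa^{\sigma\ell}S_{j_i}^\ell,\qquad z_\pm=(1\mp\varepsilon)\kappa^\sigma .$$

The Mecke formula gives $\mathbb E^*Y_\pm=(1\pm\varepsilon)^ke^{-\psi_0(z_\pm)}\prod_ix_{r_i}(z_\pm)$.

Now consider $\{T_0<t_1\}$. By (8), $A_{r,\ell}\le r!\,\psi^\ell$. Hence on this event both $Y$ and $Y_-$ are at most

$$(1+T_0^\gamma)\,h(T_0)^k\sum\nolimits^{\ne}\prod_{i=1}^k\frac{S_{j_i}}{T_0},\qquad h(t)=C\{\psi(u(t))+t\}.$$

The last sum is at most 1. All negative moments of $T_0$ are finite, because $\psi_0(v)\sim v^{\sigma_0}$. For $\delta<t_1$, the event $\{T_0\le\delta\}$ therefore contributes at most $Ch(\delta)^k$. For any $z>0$, the Mecke formula bounds the contribution of $\{\delta<T_0<t_1\}$ by

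$$C_\delta\,e^{zt_1}\{h(t_1)\psi_0'(z)/\delta\}^k .$$

We have $h(0+)=0$ and $\psi_0'(\infty)=0$. Choosing first $\delta$ small and then $z$ large shows that the contribution of $\{T_0<t_1\}$ decays faster than any exponential in $k$. Letting $\varepsilon\downarrow0$ proves (14).

Put $\eta=(2-\alpha)/(1-\alpha)$. The Gibbs form gives $H(1^m,3^m)=\eta^mH(2^{2m})$. By (14), $x_1x_3=\eta x_2^2$ at $\kappa^\sigma$. For $\Psi(\kappa)=\psi_0(\kappa^\sigma)$, Faà di Bruno's formula gives $x_r(\kappa^\sigma)=(-1)^{r-1}\kappa^r\Psi^{(r)}(\kappa)$. Hence

$$\Psi'\Psi'''=\eta(\Psi'')^2\quad\text{on }(0,\infty).$$

This says that $(\Psi'/\Psi'')'=-1/(1-\alpha)$, so $\Psi'(\kappa)\propto(\kappa+\kappa_0)^{\alpha-1}$ for some $\kappa_0\ge0$. These are the generalized gamma exponents that occur in Lijoi *et al.* (2008). However, $\Psi'(\kappa)=\sigma\kappa^{\sigma-1}\psi_0'(\kappa^\sigma)\to\infty$ as $\kappa\downarrow0$. Thus $\kappa_0=0$ and $\psi_0(v)=v^{\sigma_0}$.

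**Step 3: the lower level is stable.** Now $B_\ell(v)=\sigma_0(1-\sigma_0)_{\ell-1}v^{\sigma_0}$. For an indeterminate $y$, define polynomials $y_r$ and a linear functional $\mathcal L$ by

$$y_r=\sum_{\ell\le r}(1-\sigma_0)_{\ell-1}A_{r,\ell}(u)\,y^\ell,\qquad \mathcal L(f(u)y^L)=\frac{\int f\,d\pi}{\Gamma(L+\theta_0)}.$$

By (9), $\Pi(n_1,\dots,n_k)$ equals $\mathcal L(\prod_jy_{n_j})$ times a positive function of $(n,k)$. Each coefficient of such a product is $\pi$-integrable, by (7). Explicitly,

$$y_1=ay,\qquad y_2=qy_1+(1-\sigma_0)y_1^2,\qquad G:=y_1y_3-\eta y_2^2=\sum_{i=2}^4g_i\,y_1^i,$$

where

$$g_2=\frac{u^2\tau_3}{\tau_1}-\eta q^2,\qquad g_3=(3-2\eta)(1-\sigma_0)q,\qquad g_4=(1-\sigma_0)_2-\eta(1-\sigma_0)^2 .$$

By (2), $\mathcal L(Gy_1^my_2^j)=0$ for all $m,j\ge0$. Since $qy_1=y_2-(1-\sigma_0)y_1^2$, we also have $\mathcal L(Gq^jy_1^m)=0$ for $m\ge j\ge 0$. That is,

$$\sum_{i=2}^4\frac1{\Gamma(m+i+\theta_0)}\int q^jg_i\,a^{m+i}\,d\pi=0,\qquad m\ge j,\tag{15}$$

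with absolutely convergent integrals. Define

$$F_j(z)=\int_{\{a>z\}}q^j\Big\{g_2+g_3(a-z)+g_4\frac{(a-z)^2}2\Big\}a^{1-\theta_0}\,d\pi .$$

By Fubini's theorem and the beta integral, (15) says that the finite signed measure $z^{j+\theta_0}F_j(z)\,dz$ on $(0,\infty)$ has all its moments equal to zero. By (6), $q$ and the $g_i$ are bounded at infinity. Together with $a\le\psi\sim u^\sigma$, this gives $F_j(z)=O(e^{-z/2})$. The Laplace transform of the measure is therefore analytic at the origin, and $F_j=0$ almost everywhere.

Since $q\to1-\sigma$, we have $a'>0$ for large $u$. Also, $a$ tends to infinity and is bounded on bounded sets. For large $z$ we may thus use $z=a(u)$ as a coordinate. In this coordinate $a^{1-\theta_0}d\pi$ has a smooth density $\varphi>0$. Differentiating $F_j$ three times gives, for all large $z$ and all $j\ge0$,

$$(q^jg_2\varphi)''-(q^jg_3\varphi)'+q^jg_4\varphi=0 .\tag{16}$$

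After division by $q^j$, the left side is a polynomial in $j$. Its coefficient of $j^2$, namely $(q'/q)^2g_2\varphi$, must vanish. By (6),

$$g_2\to\frac{(1-\sigma)(\sigma-\alpha)}{1-\alpha}>0 .$$

So $q$ is eventually constant, and $q\equiv1-\sigma$ by analyticity. Since $q=-u\psi''/\psi'$, we conclude that $\psi(u)=u^\sigma$.

The $g_i$ are now constants, and $\varphi(z)\propto z^\gamma e^{-z/\sigma}$. Take $j=0$ in (16) and divide by $\varphi$. The result is a polynomial in $1/z$ whose linear coefficient is

$$-\gamma(2g_2/\sigma+g_3)=-\gamma(1-\sigma)(1-\sigma_0).$$

Hence $\gamma=0$, that is, $\theta=\sigma\theta_0$. □

### A.3 Proof of Proposition 2

**Step 1: $M$ is constant.** By Lemma 1, $M=\lim_{\lambda\to\infty}\psi_0(\psi(\lambda)/T_0)/\log\lambda$ almost surely. Since $T_0$ has full support, $\psi_0(tv)/\psi_0(v)$ has a finite positive limit as $v\to\infty$, for a dense set of $t$. A monotone function with this property is regularly varying (Feller, 1971, Section VIII.8). Call its index $\beta\ge0$. Then $M\propto T_0^{-\beta}$.

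Suppose $\beta>0$. For every $x$, the event $\{M>x\}$ depends only on the root and has positive probability. Whatever the root, the first two observations share a table with probability $\Phi(2)>0$. Hence

$$\Phi(2)\le\mathbb P[X_1=X_2\mid M>x]\le\frac1{1+x},$$

which is false for large $x$. So $\beta=0$, $M$ is constant and $\tilde p\sim\mathscr D(MP_0)$. As $\psi_0$ is slowly varying, $\rho_0$ is not stable, and therefore $\theta_0=0$.

**Step 2: $\psi$ is regularly varying with some index $\sigma\in(0,1)$, and $b\le M/\sigma$.** For $n$ singletons, (9) reads

$$\frac{M^n}{(M)_n}=\frac{c_*}{\Gamma(n+\theta)\Gamma(n)}\int a^n\,d\pi\int b^n\,d\pi_0.\tag{17}$$

Here $b\,d\pi_0=e^{-\psi_0}d\psi_0$ is a probability measure with full support. If $\psi(u)=u^\sigma$, then $\int a^nd\pi=\sigma^{n-1}\Gamma(n+\theta/\sigma)$, and taking $n$th roots in (17) gives $\sup b=M/\sigma$. It remains to treat a lower level that is an NRMI, so that $\theta=0$ and $c_*=1$. We use two inequalities.

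For the first, take a set $E$ with $P_0(E)=1/2$. Let $S',S''$ be the unnormalized root masses of $E$ and its complement, and let $J',J''$ be the corresponding masses at the lower level. Given the root, $J'$ and $J''$ are independent. On $\{S'\le1\le S''\}$ we have $T_0\ge1$ and $S''/T_0\ge1/2$, so the conditional probability of $\{J''\ge1\}$ is bounded away from zero. When $J''\ge1$ we have $\tilde p(E)\le J'$. Consequently, for some $c>0$,

$$\mathbb E\,e^{-\lambda\tilde p(E)}\ge c\,\mathbb E[e^{-\psi(\lambda)S'};S'\le1]\ge c\,\mathbb P[S'\le1]\,e^{-\psi_0(\psi(\lambda))/2}.$$

The last step holds because two decreasing functions of $S'$ are positively correlated. Since $\tilde p(E)\sim\mathrm{Beta}(M/2,M/2)$, the left side is $O(\lambda^{-M/2})$. Thus

$$\psi_0(\psi(\lambda))\ge M\log\lambda-C.\tag{18}$$

For the second, let $U$ and $V$ be independent, with $\psi(U)$ and $\psi_0(V)$ standard exponential. By (17), $a(U)b(V)$ has the moments of $M$ times the product of independent standard exponential and $\mathrm{Beta}(1,M)$ variables. These moments determine the law, so $\mathbb P[a(U)b(V)\ge z]\le e^{-z/M}$.

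Let $x=\psi(u)\ge1$ and $\psi_0(v)\ge1/x$. The event

$$x-1/x\le\psi(U)\le x,\qquad\psi_0(v)-1/x\le\psi_0(V)\le\psi_0(v)$$

has probability at least $x^{-2}e^{-x-\psi_0(v)}$. On it, $a(U)\ge a(u)-1/x$ and $b(V)\ge b(v)-1/x$, because $\psi-a$ and $\psi_0-b$ are nondecreasing. Therefore

$$a(u)b(v)\le M\{x+\psi_0(v)+2\log x\}+1+\psi_0(v)/x.\tag{19}$$

We now combine the two inequalities. Put $\bar b(x)=\max_{1\le v\le x}b(v)$. Slow variation gives $\bar b(x)\le\psi_0(x)=O(x^{1/4})$. Maximizing (19) over $1\le v\le ex$ shows that, for suitable $C$ and $x_0$,

$$h(x):=\frac{M}{a(\psi^{-1}(x))}-\frac{\bar b(ex)}x+Cx^{-3/2}\ge0,\qquad x\ge x_0 .$$

The derivative of $\log\psi^{-1}(x)$ is $1/a(\psi^{-1}(x))$, and that of $\psi_0(x)$ is $b(x)/x$. By (18), for all $y\ge x_0$,

$$\int_{x_0}^yh(x)\,dx+\int_{x_0}^y\frac{\bar b(ex)-b(x)}x\,dx=M\log\psi^{-1}(y)-\psi_0(y)+O(1)\le C.$$

Since $b\le\bar b$, the second integral is at least $\int_y^{ey}\bar b(x)\,dx/x-C\ge\bar b(y)-C$. Hence $\bar b$ has a finite limit $b^*$, and $h$ is integrable.

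The definition of $h$ now gives $M\log\{\psi^{-1}(ty)/\psi^{-1}(y)\}\to b^*\log t$ as $y\to\infty$. So $\psi$ is regularly varying with index $\sigma=M/b^*>0$. From $\psi_0(y)\le b^*\log y+C$ for $y\ge1$ and (18), we get $\liminf\psi(\lambda)/\lambda^\sigma>0$. By (5), $\sigma<1$. Finally, divide (19) by $x$ and let $u\to\infty$ with $v$ fixed. By (6), $\sigma b(v)\le M$ for every $v>0$.

**Step 3: summing over singletons.** Put $d=\theta-M$ and fix integers $k_1\ge k_0\ge2|d|+1$. For $0<\lambda<1/2$, set

$$\zeta=\frac{1-\lambda}M,\qquad f_i(r)=i!\binom ri\lambda^i(1-\lambda)^{r-i}\le2\quad(i=1,2).$$

For $k_0\le k\le k_1$ and $\boldsymbol i\in\{1,2\}^k$, define

$$\Lambda_\lambda(\boldsymbol i)=\frac{\lambda^{d+1}}{\Gamma(M)}\sum_{m\ge0}\ \sum_{r_1,\dots,r_k\ge1}\zeta^m\,\Gamma(n+m+\theta)\,\Pi(\boldsymbol r,1^m)\prod_{j=1}^k\frac{f_{i_j}(r_j)}{r_j!},\tag{20}$$

where $n=|\boldsymbol r|$. We evaluate this sum in two ways.

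First insert the Dirichlet EPPF, $\Pi(\boldsymbol r,1^m)=M^{k+m}\prod_j(r_j-1)!/(M)_{n+m}$. The function $f_i(r)/r$ is the probability that the $i$th success in Bernoulli$(\lambda)$ trials occurs at time $r$. Hence

$$\Lambda_\lambda(\boldsymbol i)=M^k\,\mathbb E\Big[\lambda^d\,\frac{\Gamma(n+m+\theta)}{\Gamma(n+m+M)}\Big],$$

where now $n$ and $m+1$ are independent waiting times for $|\boldsymbol i|$ successes and for one success.

As $\lambda\downarrow0$, $(\lambda n,\lambda m)$ converges in law to a pair of independent gamma variables with shapes $|\boldsymbol i|$ and 1. The integrand is at most $C\{\lambda(n+m)\}^d$, and $\mathbb P[n+m=s]\le C\lambda(\lambda s)^{|\boldsymbol i|}e^{-\lambda s}$. Since $|\boldsymbol i|\ge2|d|$, the integrand is bounded in $L^2$. It follows that

$$\Lambda_\lambda(\boldsymbol i)\to M^ke_{|\boldsymbol i|},\qquad e_s=\frac{\Gamma(s+1+d)}{\Gamma(s+1)}.\tag{21}$$

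It also follows that the terms of (20) outside the range

$$\varepsilon\le\lambda m\le1/\varepsilon,\qquad\lambda n\le1/\varepsilon\tag{22}$$

have a total that tends to zero if we let first $\lambda\downarrow0$ and then $\varepsilon\downarrow0$.

Next insert (9), and replace $m$ by the total number of tables $t=m+|\boldsymbol\ell|$. Let $w=\zeta a(u)b(v)$, and define

$$\nu_\lambda(du,dv,\{t\})=\frac{c_*\lambda^{d+1}w^t}{\Gamma(M)\Gamma(t)}\,\pi(du)\pi_0(dv),\qquad \omega_i(\ell)=w^{-\ell}B_\ell(v)\sum_{r\ge\ell}\frac{f_i(r)}{r!}A_{r,\ell}(u).$$

All terms are nonnegative, and

$$\Lambda_\lambda(\boldsymbol i)=\int\sum_{\boldsymbol\ell:\,|\boldsymbol\ell|\le t}\ \prod_{j=1}^k\omega_{i_j}(\ell_j)\,d\nu_\lambda.\tag{23}$$

Let $\Delta=\psi(u)-\psi(\lambda u)$. Differentiating (8) at $z=1-\lambda$ shows that the sums over $r$ in $\omega_1(\ell)$ and $\omega_2(\ell)$ are, respectively,

$$a(\lambda u)\frac{\Delta^{\ell-1}}{(\ell-1)!}\qquad\text{and}\qquad q(\lambda u)a(\lambda u)\frac{\Delta^{\ell-1}}{(\ell-1)!}+a(\lambda u)^2\frac{\Delta^{\ell-2}}{(\ell-2)!},$$

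where the last term is absent if $\ell=1$. By Step 2 and (6), there is $u_1$ such that $q\ge q_0:=(1-\sigma)/2$ on $[u_1,\infty)$. Hence the truncated sums $\Omega_i=M^{-1}\sum_{\ell\le t/k_1}\omega_i(\ell)$ satisfy

$$\Omega_2\ge q_0\,\Omega_1\ge0\qquad\text{on }\{\lambda u\ge u_1\}.\tag{24}$$

**Step 4: the truncation is negligible.** We prove that, as $\lambda\downarrow0$,

$$\int_{\{\lambda u\ge u_1\}}\prod_{j=1}^k\Omega_{i_j}\,d\nu_\lambda\to e_{|\boldsymbol i|}.\tag{25}$$

The left side, multiplied by $M^k$, is a part of (23). Each omitted term has $\lambda u<u_1$ or $|\boldsymbol\ell|>m/k_1$. By Step 3, it suffices to show that, for fixed $\varepsilon$, the omitted terms in the range (22) have a total tending to zero. In this range the number of pairs $(m,\boldsymbol\ell)$ is polynomial in $1/\lambda$. So it is enough to bound the contribution of each pair, uniformly, by a quantity that is exponentially small in $1/\lambda$.

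Fix $(m,\boldsymbol\ell)$ and $\delta\in(0,1)$. By (8) at $z=1-\delta$,

$$\sum_{\boldsymbol r:\,\lambda n\le1/\varepsilon}\ \prod_j\frac{A_{r_j,\ell_j}(u)}{r_j!}\le(1-\delta)^{-1/(\varepsilon\lambda)}\,\frac{\{\psi(u)-\psi(\delta u)\}^{|\boldsymbol\ell|}}{\prod_j\ell_j!}.$$

Since $\zeta b\le1/\sigma$ and $B_\ell\le\ell!\,\psi_0$,

$$\int(\zeta b)^m\prod_jB_{\ell_j}\,d\pi_0\le\zeta\,\sigma^{1-m}\,k!\prod_j\ell_j!.$$

Put $x=\psi(u)$. Either $\theta=0$ or $\psi(u)=u^\sigma$, so $a\,d\pi=x^{\theta/\sigma}e^{-x}dx$ in both cases. The contribution of $(m,\boldsymbol\ell)$ is therefore at most $C\lambda^{d+1}(1-\delta)^{-1/(\varepsilon\lambda)}I$, where

$$I=\frac1{\Gamma(t)}\int\Big(\frac{a(u)}\sigma\Big)^{m-1}\{\psi(u)-\psi(\delta u)\}^{|\boldsymbol\ell|}\,x^{\theta/\sigma}e^{-x}\,dx$$

and the integral runs over the omitted values of $u$. There are two cases.

* Suppose $\lambda u<u_1$. Then $x\le x_\lambda:=\psi(u_1/\lambda)=o(1/\lambda)$, so $I\le\sigma^{-t}x_\lambda^{t+\theta/\sigma}/\Gamma(t)$ for small $\lambda$. Since $\varepsilon\le\lambda t\le2/\varepsilon$, Stirling's formula shows that this decays faster than any exponential in $1/\lambda$.

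* Suppose $\lambda u\ge u_1$ and $|\boldsymbol\ell|>m/k_1$. As $\lambda\downarrow0$, uniformly in such $u$, we have $a(u)/\sigma=(1+o(1))x$ and $\psi(\delta u)\ge\delta^\sigma x/2$. Hence $I\le e^{o(1/\lambda)}(1-\delta^\sigma/2)^{\varepsilon/(k_1\lambda)}$.

Because $\sigma<1$, we can choose $\delta$ so small that $(1-\delta)^{-1/\varepsilon}(1-\delta^\sigma/2)^{\varepsilon/k_1}<1$. Both contributions are then exponentially small, and (25) follows.

**Step 5: $\theta=M$.** Take $k_1\ge k_0+2$. The Cauchy–Schwarz inequality and (25) give $e_{k_0+1}^2\le e_{k_0}e_{k_0+2}$. Since $e_{s+1}/e_s=1+d/(s+1)$, this excludes $d>0$.

If $d<0$, then for $s\ge k_0$,

$$e_s=\frac1{\Gamma(-d)}\int_0^1z^{s+d}(1-z)^{-d-1}\,dz.$$

By (24), $\Omega_1^{k_0}(1-\Omega_1)^{2j}(\Omega_2-q_0\Omega_1)\ge0$ on $\{\lambda u\ge u_1\}$. Take $k_1=k_0+2j+1$, expand this polynomial, and apply (25) to each monomial. We obtain, for every $j\ge1$,

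$$\int_0^1(z-q_0)\,z^{k_0+1+d}(1-z)^{2j-d-1}\,dz\ge0 .$$

This says that the $\mathrm{Beta}(k_0+2+d,\,2j-d)$ distribution has mean at least $q_0>0$, which is false for large $j$. Hence $d=0$, that is, $\theta=M>0$. The lower level is therefore $\mathrm{PY}(\sigma,\theta;\tilde p_0)$.

**Step 6: the root.** Isolating the term $\boldsymbol\ell=(n_1,\dots,n_k)$ in (9) gives

$$\Pi(n_1,\dots,n_k)=\Phi(1^n)\,\Phi_0(n_1,\dots,n_k)+\sum_{|\boldsymbol\ell|<n}c(\boldsymbol n,\boldsymbol\ell)\,\Phi_0(\boldsymbol\ell),$$

where the coefficients depend only on the lower level and $\Phi(1^n)>0$. By induction on $n$, the EPPFs $\Pi$ and $\Phi$ determine $\Phi_0$. By (R2), the root $\mathscr D((\theta/\sigma)P_0)$ produces $\tilde p\sim\mathscr D(\theta P_0)$. It is therefore the law of $\tilde p_0$. □

### A.4 Proofs of Theorems 1 and 2 and Corollary 1

In Theorem 1 we have $\theta=\theta_0=0$. If (2) holds, (R1) excludes $\alpha<0$ and Proposition 2 excludes $\alpha=0$. Proposition 1 then shows that both intensities are stable and that $\alpha=\sigma\sigma_0$. The converse is (R2) with $\theta_0=0$.

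In Theorem 2, (i) implies (iv) by (R1) and Propositions 1 and 2, and (iv) implies (i) by (R2). The equivalence of (i) and (ii) is (R3), and (i) trivially implies (iii).

Assume (iii), and let $\tilde\alpha$ be the random index. Given $\tilde\alpha$, the prior is of Gibbs type and satisfies the assumptions of (R1). By (11), $\log N(\lambda)/\log\lambda\to\tilde\alpha$ almost surely. By (10) and the concavity of $\psi_0$, this limit equals $\lim\log\psi_0(\psi(\lambda))/\log\lambda$, which is not random. So $\tilde\alpha$ is constant and (i) holds.

For Corollary 1, suppose that (2) holds at some sample size $n\ge4$. By the addition rule for EPPFs, it holds at all smaller sizes with the same $\alpha$. This $\alpha$ is determined by $\Pi(3,1)/\Pi(2,2)=(2-\alpha)/(1-\alpha)$. If (2) held at arbitrarily large sizes, it would thus hold at all sizes with one index, and (iv) would follow. □

## References

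Albuquerque, R.R., Macêdo, A.M.S. & Ospina, R. (2026). Allelic partitions of Λ-coalescents given the number of alleles: sufficiency and Gibbs rigidity. arXiv:2611.30994.

Bassetti, F., Casarin, R. & Rossini, L. (2020). Hierarchical species sampling models. *Bayesian Anal.* **15**, 809–838.

Bingham, N.H., Goldie, C.M. & Teugels, J.L. (1987). *Regular variation.* Cambridge University Press, Cambridge.

Camerlenghi, F., Lijoi, A., Orbanz, P. & Prünster, I. (2019). Distribution theory for hierarchical processes. *Ann. Statist.* **47**, 67–92.

Camerlenghi, F., Lijoi, A. & Prünster, I. (2018). Bayesian nonparametric inference beyond the Gibbs-type framework. *Scand. J. Statist.* **45**, 1062–1091.

Catalano, M. & Del Sole, C. (2025). Hierarchical random measures without tables. arXiv:2505.02653.

De Blasi, P., Favaro, S., Lijoi, A., Mena, R.H., Prünster, I. & Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.* **37**, 212–229.

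Favaro, S., Feng, S. & Paguyo, J.E. (2025). Asymptotic behavior of clusters in hierarchical species sampling models. arXiv:2501.09741.

Feller, W. (1971). *An introduction to probability theory and its applications. Volume II*, 2nd ed. Wiley, New York.

Gnedin, A. & Pitman, J. (2005). Exchangeable Gibbs partitions and Stirling triangles. *Zap. Nauchn. Sem. POMI* **325**, 83–102.

Ho, M.-W., James, L.F. & Lau, J.W. (2006). Coagulation fragmentation laws induced by general coagulations of two-parameter Poisson–Dirichlet processes. arXiv:math/0601608.

Ho, M.-W., James, L.F. & Lau, J.W. (2022). Inverse clustering of Gibbs partitions via independent fragmentation and dual dependent coagulation operators. arXiv:2211.11223.

James, L.F. (2010). Coag-Frag duality for a class of stable Poisson–Kingman mixtures. arXiv:1008.2420.

James, L.F. (2025). Coagulation-fragmentation duality of infinitely exchangeable partitions from coupled mixed Poisson species sampling models. arXiv:2508.18668.

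Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* **17**, 373–401.

Lijoi, A., Prünster, I. & Walker, S.G. (2008). Investigating nonparametric priors with Gibbs structure. *Statist. Sinica* **18**, 1653–1668.

Pitman, J. (1999). Coalescents with multiple collisions. *Ann. Probab.* **27**, 1870–1902.

Pitman, J. (2003). Poisson–Kingman partitions. In *Science and statistics: a Festschrift for Terry Speed*, IMS Lecture Notes Monogr. Ser. **40**, 1–34.

Pitman, J. & Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**, 855–900.

Regazzini, E., Lijoi, A. & Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31**, 560–585.

Sato, K. (1999). *Lévy processes and infinitely divisible distributions.* Cambridge University Press, Cambridge.

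Teh, Y.W., Jordan, M.I., Beal, M.J. & Blei, D.M. (2006). Hierarchical Dirichlet processes. *J. Amer. Statist. Assoc.* **101**, 1566–1581.
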